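\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, geometry, enumerate}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\seff}{s^{\mathrm{eff}}}

\begin{document}

\title{Peak-Robust Condorcet Winning Sets:\\ A Dichotomy for Hereditary Classes of Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under single-peaked preferences, the voters' peaks alone certify that no majority can overturn the median.
We determine how far such a certificate extends when a committee may be chosen.
We require that no outsider be preferred to the whole committee by a majority, at any profile consistent with the peaks.
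For every class of preference domains closed under deleting alternatives, the worst-case committee size with $K$ alternatives is either bounded independently of $K$ or at least $\lfloor K/3\rfloor$.
It is bounded exactly when the pairs that can be ranked first and second never form a large complete bipartite graph.
If committee members must be efficient, a different forbidden configuration separates bounded size from size $K/2+O(1)$.
For Euclidean preferences over alternatives at known positions, bounded committees exist in the plane, provided that efficiency is waived.
In three dimensions $\lceil K/2\rceil$ members can be necessary, exactly as on the unrestricted domain.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
Suppose that a planner knows which preferences are admissible but observes only each voter's favorite alternative.
She would like her decision to withstand a majority whatever the unobserved rankings are.
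\citet{NY} formalize this demand as \textit{peak-robustness}.
On the single-peaked domain, the median voter rule meets it with one efficient alternative, and they ask whether their approach reaches beyond that domain.

This paper measures what the guarantee costs elsewhere.
In its original form it can be prohibitively expensive: with Euclidean preferences in the plane, it may force the planner to select every alternative.
We therefore weaken it, as Condorcet winning sets weaken Condorcet winners.
A committee is \textit{$\eps$-robust} if, at every profile consistent with the peaks, no outsider is ranked above all its members by more than a fraction $\eps$ of the voters.
For one-member committees and $\eps=1/2$, this is peak-robustness.

There are two benchmarks.
If the rankings are known, five alternatives suffice to withstand a majority on any domain \citep{SNL}.
If only the peaks are known and preferences over $K$ alternatives are unrestricted, $\lceil K/2\rceil$ are needed.
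The question is where a restricted domain lies between these extremes.
We answer it for all \textit{hereditary} classes of domains, meaning classes that are closed under the withdrawal of alternatives.

Our first result is that growth in $K$ is either absent or linear.
Join two alternatives when some admissible preference ranks them first and second.
If the resulting graphs exclude some complete bipartite graph, a bounded committee always withstands a majority.
Otherwise $\lfloor K/3\rfloor$ members are needed in the worst case, and the constant $1/3$ is optimal.
Our second result is the corresponding dichotomy for committees of efficient alternatives.
The third determines, when committees are bounded but the number of possible peaks is not, the exponent with which their size grows as $\eps\to0$.

These results locate the limit of peak-robustness in spatial voting.
The table gives the worst-case size of a $1/2$-robust committee when the positions of the alternatives are known and those of the voters are not.
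\begin{center}
\begin{tabular}{lcc}
\hline
Preferences & Any members & Efficient members\\
\hline
Euclidean on the line (the median) & $1$ & $1$\\
Euclidean in the plane & $O(1)$ & $K/2+O(1)$\\
Euclidean in three dimensions & $\lceil K/2\rceil$ & $\lceil K/2\rceil$\\
Nearly Euclidean in the plane & $\lceil K/2\rceil$ & $\lceil K/2\rceil$\\
\hline
\end{tabular}
\end{center}
In the last row, indifference curves may be ellipses of any eccentricity up to a fixed positive bound, however small.
Thus the guarantee extends by exactly one dimension, at the price of efficiency, and the extension does not survive any uncertainty of this kind about the metric.

Section \ref{sec_model} sets out the model, and Section \ref{sec_robust} defines the robustness requirements.
Section \ref{sec_main} states the results, and Section \ref{sec_conclusion} treats longer ballots and open questions.
Appendix \ref{app_proofs} contains the proofs, and Appendix \ref{app_sharp} shows that the first dichotomy is sharp.

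\subsection{Related literature}
The idea of protecting a chosen set against every profile with the observed peaks is that of \citet{NY}.\footnote{We use only their definitions and the fact that the median voter rule satisfies them. Their uniqueness statement appears to need a qualification at boundary profiles. For $n\ge5$, with peaks counted with multiplicity, consider the rule that selects everything when each end of the line is the peak of at least two voters, and the median otherwise. It is also efficient, peak-robust and tail invariant.}
A peak-robust singleton is, up to ties, a necessary Condorcet winner in the sense of \citet{KL}.

Condorcet winning sets were introduced by \citet{ELS}.
With known rankings, committees of size $O(1/\eps)$ hold every outsider to a fraction $\eps$ of the voters \citep{JMW}.
For majorities, the bound was reduced to six by \citet{CLRVW} and to five by \citet{SNL}.
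Planar elections are studied by \citet{LVS} and \citet{AH}, and \citet{SEKP} study the elicitation of spatial preferences for proportional representation.
Bounds for known rankings do not apply here, because a committee may face a different profile for each challenger.
We do borrow two devices from this literature: a lottery over challengers obtained as a fixed point \citep{SNL}, and the treatment of a constant share of the remaining voters in each of several rounds \citep{JMW}.

Graphs defined by the top two positions are familiar from the study of dictatorial domains \citep{ACS}, where both orders of a pair are required.
Our graph is the Delaunay graph of the family of upper contour sets.
Sparse Delaunay graphs and related structures are known to give small $\eps$-nets; see \citet{MSW}, \citet{PR} and \citet{KS}.
A net, however, bounds the weight of each set that avoids it separately.
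We must bound the weight of the \emph{union} of all such sets through any given point, including points of weight zero.
Lemma \ref{lem_key} supplies this step by combining a fixed point with the sampling argument of \citet{CS}.
Our three-dimensional example uses the classical fact that arbitrarily many Voronoi cells in space can be mutually adjacent \citep{DV}.

\section{Preference domains}\label{sec_model}
\subsection{Hereditary classes}
Let $X$ be a finite set of alternatives.
A \textbf{domain} $\D$ is a nonempty set of strict linear orders on $X$.
For $Q\in\D$, write $\tau(Q)$ for its peak and
\[
U(Q,y)=\{y\}\cup\{x\in X\mid xQy\}
\]
for the upper contour set of $y$.
A \textbf{profile} is a list $P=(P_1,\ldots,P_n)\in\D^n$, where $n\ge1$ is arbitrary.
An alternative is \textbf{efficient} at $P$ if no alternative is preferred to it by all voters.

For nonempty $Y\subseteq X$, let $\D|Y$ consist of the restrictions to $Y$ of the orders in $\D$.
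A nonempty class $\Cl$ of domains is \textbf{hereditary} if $\D\in\Cl$ implies $\D|Y\in\Cl$ for all such $Y$.

The \textbf{Euclidean domain} of a finite set $X\subset\mathbb{R}^d$ consists of the rankings by increasing distance from those points $z\in\mathbb{R}^d$ at which no tie occurs.
For $0<\delta<1$, the \textbf{$\delta$-Euclidean domain} is defined in the same way from the losses $(x-z)^{\top}W(x-z)$, where $W$ ranges over the symmetric matrices with eigenvalues in $[1-\delta,1+\delta]$.
For fixed $d$ and $\delta$, each type forms a hereditary class, since ties can be removed by perturbing $z$.

\subsection{The top-two graph}
We write $p\to y$, and call $(p,y)$ an \textbf{arc} of $\D$, if some order in $\D$ ranks $p$ first and $y$ second.
The \textbf{top-two graph} $G(\D)$ joins two alternatives when there is an arc between them in either direction.
An arc survives the deletion of other alternatives, although deletion may also create new arcs.
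For a class $\Cl$, let $h(k)$ be the largest number of edges of $G(\D)$ over all $\D\in\Cl$ with at most $k$ alternatives.

Two configurations govern our results.
\begin{itemize}
\item[] \textbf{$t$-biclique}: disjoint sets $A,B\subseteq X$ of size $t$ such that every member of $A$ is joined in $G(\D)$ to every member of $B$.
\item[] \textbf{$t$-trap}: distinct alternatives $p_1,\ldots,p_t,x,y$ such that, for each $j$, we have $p_j\to y$ and some order in $\D$ with peak $p_j$ ranks $x$ above $y$.
\end{itemize}
In a trap, the same peaks allow $y$ to be everyone's second choice and allow it to be Pareto dominated.
A class is \textbf{$t$-biclique-free}, or \textbf{$t$-trap-free}, if none of its domains contains the configuration in question.

\section{Robustness}\label{sec_robust}
A \textbf{committee} is a nonempty set $S\subseteq X$.
Fix a profile $P$.
An alternative $y$ \textbf{attracts} voter $i$ from $S$ if some $Q\in\D$ satisfies
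\[
\tau(Q)=\tau(P_i)\quad\text{and}\quad U(Q,y)\cap S=\emptyset .
\]
We call $Q$ a \textbf{witness}.
Enlarging $S$ can only shrink the set of attracted voters.
Throughout, $0<\eps\le1/2$, and $\log$ has base $2$.

\begin{itemize}
\item[] \textbf{Peak-robustness} \citep{NY}: At no profile in $\D^n$ with the same peaks as $P$ does a strict majority prefer some $y\notin S$ to some $a\in S$.
\item[] \textbf{$\eps$-robustness}: Every $y\notin S$ attracts at most $\eps n$ voters from $S$.
\end{itemize}

Both properties depend only on the peaks.
If $y$ attracts a majority, the witnesses give a profile at which $y$ defeats every member of $S$.
Hence peak-robustness implies $1/2$-robustness, and all our lower bounds for $\eps=1/2$ apply to the original axiom.
For singletons the two properties coincide.

Let $s(\D,\eps)$ be the least $s$ such that every profile has an $\eps$-robust committee with at most $s$ members.
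Define $\seff(\D,\eps)$ in the same way for committees whose members are all efficient at the profile.
Such committees may depend on the full profile, but their robustness must still follow from the peaks.
For a class $\Cl$, let $s_\Cl(K,\eps)$ and $\seff_\Cl(K,\eps)$ be the maxima of these quantities over its domains with at most $K$ alternatives.
Let $s_\Cl(\eps)$ and $\seff_\Cl(\eps)$ be the suprema over $K$.

\begin{lemma}\label{lem_benchmark}
Every domain on $K\ge2$ alternatives satisfies
\[
s(\D,\eps)\le \seff(\D,\eps)\le\lceil(1-\eps)K\rceil .
\]
Equality holds throughout if every ordered pair of distinct alternatives is an arc.
\end{lemma}

\begin{proof}
Select the $\lceil(1-\eps)K\rceil$ most frequent peaks, or all the voters' peaks if there are fewer.
They are efficient and include the peaks of at least $(1-\eps)n$ voters, none of whom can be attracted.
For the second statement, take one voter with each of the $K$ peaks.
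Any $y\notin S$ attracts all $K-|S|$ voters whose peaks lie outside $S$, so $|S|\ge(1-\eps)K$.
\end{proof}

\section{Main results}\label{sec_main}
We begin by identifying the hereditary classes on which the benchmark of Lemma \ref{lem_benchmark} can be improved by more than a constant factor.

\begin{theorem}\label{thm_dichotomy}
Let $\Cl$ be a hereditary class.
\begin{enumerate}[(i)]
\item If $\Cl$ is $t$-biclique-free, then $s_\Cl(\eps)\le (C/\eps)^t\log(1/\eps)$, where $C$ is an absolute constant.
\item If $\Cl$ is not $t$-biclique-free for any $t$, then for every $K$,
\[
s_\Cl(K,\eps)\ge\left\lfloor\frac{1-\eps}{2-\eps}\,K\right\rfloor .
\]
\end{enumerate}
\end{theorem}

In particular, no hereditary class has worst-case size of order $\log K$ or $\sqrt K$.
Moreover, if bounded committees withstand majorities, then bounded committees withstand any fixed positive share of the electorate.
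Appendix \ref{app_sharp} shows that exponential dependence on $t$ is necessary, that the coefficient of $K$ is optimal, and that heredity cannot be dropped.

Efficiency costs nothing on the single-peaked domain.
In general it moves the boundary.

\begin{theorem}\label{thm_efficient}
Let $\Cl$ be a hereditary class.
\begin{enumerate}[(i)]
\item If $\Cl$ is $t$-trap-free, then $\seff_\Cl(\eps)\le C_t\,\eps^{-2}\log(1/\eps)$, where $C_t$ depends only on $t$.
\item If $\Cl$ is not $t$-trap-free for any $t$, then $\seff_\Cl(K,\eps)\ge(1-\eps)(K-2)$ for every $K\ge3$.
\end{enumerate}
\end{theorem}

Thus a hereditary restriction either permits bounded efficient committees or saves at most two members in the worst case.
For an example of the first kind, suppose that each voter is single-peaked on one of $r$ given axes, and the planner does not know which.
The top two alternatives are then consecutive on some axis, also after deletions.
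All degrees are at most $2r$, so the class is $(2r+1)$-trap-free.

In the bounded case of Theorem \ref{thm_dichotomy}, the density of the top-two graphs also determines the cost of a smaller $\eps$.

\begin{theorem}\label{thm_rate}
Let $\Cl$ be hereditary and $t$-biclique-free for some $t$, and suppose that it contains domains with arbitrarily many distinct peaks.
Put $\alpha=\limsup_{k\to\infty}\log h(k)/\log k$.
Then $1\le\alpha<2$ and
\[
\limsup_{\eps\to0}\frac{\log s_\Cl(\eps)}{\log(1/\eps)}=\frac{1}{2-\alpha}.
\]
If $h(k)=O(k)$, then $s_\Cl(\eps)=\Theta(1/\eps)$.
\end{theorem}

We now turn to spatial voting.

\begin{theorem}\label{thm_spatial}\leavevmode
\begin{enumerate}[(i)]
\item The class $\Cl$ of Euclidean domains in the plane has $s_\Cl(\eps)=\Theta(1/\eps)$.
\item For every $K\ge5$, some Euclidean domain on $K$ points in the plane has $\seff(\D,\eps)\ge(1-\eps)(K-2)$, and has a profile whose only peak-robust committee is $X$.
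\item For every $K\ge2$, some Euclidean domain on $K$ points in $\mathbb{R}^3$ has $s(\D,\eps)=\lceil(1-\eps)K\rceil$.
\item For every $0<\delta<1$, the $\delta$-Euclidean domain of any $K\ge2$ points on a circle in the plane has $s(\D,\eps)=\lceil(1-\eps)K\rceil$.
\end{enumerate}
\end{theorem}

By (i), peaks in the plane achieve the same order $1/\eps$ as complete rankings.
By (ii), both of our concessions are needed for this: neither efficiency nor the original axiom can be retained.
By (iii) and (iv), a third dimension or a slightly uncertain metric makes the worst case exactly as bad as having no domain restriction.

A similar boundary arises on networks.
Take a connected graph with positive edge lengths, a set $X$ of its vertices, and a tie-breaking order on $X$.
Each vertex ranks $X$ by shortest-path distance, with ties broken by that order.
We call the set of these rankings a \textbf{network domain}.

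\begin{proposition}\label{prop_network}
Let $\mathcal{H}$ be a nonempty class of finite connected graphs, and let $\Cl$ consist of all their network domains.
If some complete graph is a minor of no member of $\mathcal{H}$, then $s_\Cl(\eps)=O(1/\eps)$.
Otherwise, $s_\Cl(K,\eps)=\lceil(1-\eps)K\rceil$ for every $K\ge2$.
\end{proposition}

\section{Concluding remarks}\label{sec_conclusion}
On hereditary classes, the peaks certify a bounded committee exactly when the top-two graphs contain no large biclique.
The single-peaked domain, whose top-two graph is a path, is the simplest instance.
We close with three comments.

\subsection{Longer ballots}
Asking for a few more positions does not remove the three-dimensional obstruction.
Suppose that voters report their first $r$ alternatives in order, and that witnesses must agree with these reports.

\begin{proposition}\label{prop_ballots}
With such ballots, every profile on $K\ge r$ alternatives has an $\eps$-robust committee of size at most $\lceil (K/r)\ln(1/\eps)\rceil$.
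If $K\ge2r$ is a multiple of $r$, some Euclidean domain on $K$ points in $\mathbb{R}^3$ has a profile that requires at least $(1-\eps)K/r$ members.
\end{proposition}

For fixed $\eps$, bounded committees in three dimensions therefore require such ballots to rank a positive fraction of all alternatives.

\subsection{Outliers}
The second criterion of \citet{NY}, tail invariance, refers to the two ends of a line, and we have not imposed it.
Our committees tolerate outliers in a different sense.
An $\eps$-robust committee still withstands a majority after any $\lfloor(1/2-\eps)n\rfloor$ voters are replaced, even by voters whose preferences lie outside the domain.

\subsection{Open questions}
We have not optimized the constants, and our proof gives a large one in the plane.
The exact planar value of $s_\Cl(1/2)$ remains open.
We also do not know whether the exponent $2$ in Theorem \ref{thm_efficient}(i) is necessary, or whether bounded efficient committees on trap-free hereditary classes can always be chosen by a peak-only rule.

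\begin{center}
\Large{\textbf{Appendix}}
\end{center}
\appendix
\numberwithin{lemma}{section}
\numberwithin{equation}{section}

\section{Omitted proofs}\label{app_proofs}
For a domain $\D$, let $\UU=\{U(Q,y)\mid Q\in\D,\ y\in X\}$.
Note that $X\in\UU$.
A set $Y$ is \textit{shattered} if each of its subsets has the form $U\cap Y$ with $U\in\UU$.
The \textit{VC-dimension} of $\UU$ is the largest size of a shattered set.
If $Y$ is shattered, then $G(\D|Y)$ is complete.

We use the following two results.
\begin{itemize}
\item[] \textbf{Net theorem} \citep{HW,BEHW}: There is an absolute constant $C_0$ with the following property. Let a family of subsets of $X$ have VC-dimension at most $d$, where $d\ge1$. Let $\nu$ be a probability distribution on $X$, and let $0<\eta\le1/2$. With probability at least $9/10$, a sample of at least $C_0(d/\eta)\log(1/\eta)$ independent draws from $\nu$ meets every member of weight at least $\eta$.
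\item[] \textbf{Biclique bound} \citep{KST}: A graph on $k$ vertices with no $t$-biclique has at most $\frac12(t-1)^{1/t}k^{2-1/t}+\frac12(t-1)k$ edges.
\end{itemize}

Fix a hereditary class $\Cl$, a domain $\D\in\Cl$ and an integer $k\ge3$, and put
\[
\rho(k)=\frac{2h(k)+k}{k(k-1)}.
\]
For a distribution $\nu$ on $X$ and $p,y\in X$, possibly equal, define
\[
c_\nu(p,y)=\min\{\nu(U)\mid U\in\UU,\ p,y\in U\},\qquad
B_\nu(y)=\{p\in X\mid c_\nu(p,y)<1/k\}.
\]
Clearly $p\in B_\nu(y)$ if and only if $y\in B_\nu(p)$.
All our bounds that are independent of $K$ rest on the next lemma.

\begin{lemma}\label{lem_key}
For every distribution $\mu$ on $X$, there is a distribution $\nu$ on $X$ such that $\mu(B_\nu(y))\le6\rho(k)$ for every $y\in X$.
\end{lemma}

\begin{proof}
Let $\varphi_\nu(p,y)=(1-c_\nu(p,y))^{k-2}$.
We first show that every distribution $\nu$ satisfies
\begin{equation}\label{eq_average}
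\sum_{p,y}\nu(p)\nu(y)\varphi_\nu(p,y)\le\rho(k).
\end{equation}
Draw $z_1,\ldots,z_k$ independently from $\nu$, and let $Y$ be the set of values drawn.
Call a pair of distinct indices $\{i,j\}$ \textit{isolated} if $\{l\mid z_l\in U\}=\{i,j\}$ for some $U\in\UU$.
Given $z_i$ and $z_j$, the other draws all miss a fixed set attaining $c_\nu(z_i,z_j)$ with probability $\varphi_\nu(z_i,z_j)$.
Hence the expected number of isolated pairs is at least $\binom k2$ times the left side of \eqref{eq_average}.

If $\{i,j\}$ is isolated and $z_i\ne z_j$, then each of these values is drawn once, and they form an edge of $G(\D|Y)$.
There are at most $h(k)$ such pairs.
If $\{i,j\}$ is isolated and $z_i=z_j$, then this value is drawn exactly twice.
There are at most $k/2$ such pairs.
This proves \eqref{eq_average}.

Next we pass from an average to a bound for every $y$.
For a distribution $\lambda$ on $X$, define
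\[
g_\lambda(y)=\sum_p\mu(p)\,\varphi_{(\lambda+\mu)/2}(p,y).
\]
This is continuous in $\lambda$.
Assign to $\lambda$ the set of distributions supported on the maximizers of $g_\lambda$.
This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point $\lambda$.
Put $\nu=(\lambda+\mu)/2$.
We have $\mu(p)\lambda(y)+\lambda(p)\mu(y)\le4\nu(p)\nu(y)$, and $\varphi_\nu$ is symmetric and nonnegative.
Therefore
\[
\max_y g_\lambda(y)=\sum_{p,y}\mu(p)\lambda(y)\varphi_\nu(p,y)
\le2\sum_{p,y}\nu(p)\nu(y)\varphi_\nu(p,y)\le2\rho(k).
\]
Finally, $p\in B_\nu(y)$ implies $\varphi_\nu(p,y)\ge(1-1/k)^{k-2}\ge1/3$.
Thus $\mu(B_\nu(y))\le3g_\lambda(y)\le6\rho(k)$.
\end{proof}

\begin{lemma}\label{lem_net}
If $\UU$ has VC-dimension at most $d$, where $d\ge1$, and $6\rho(k)\le\eps$, then $s(\D,\eps)\le\lceil C_0dk\log k\rceil$.
\end{lemma}

\begin{proof}
Let $\mu$ be the distribution of the voters' peaks, and take $\nu$ from Lemma \ref{lem_key}.
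By the net theorem, some committee $S$ of at most the stated size meets every $U\in\UU$ with $\nu(U)\ge1/k$.
Suppose that $y$ attracts a voter with peak $p$, with witness $Q$.
Then $U(Q,y)$ contains $p$ and $y$ and misses $S$, so $p\in B_\nu(y)$.
Hence $y$ attracts at most $6\rho(k)n\le\eps n$ voters.
\end{proof}

\subsection{Proof of Theorem \ref{thm_dichotomy}}
\begin{proof}
\underline{\textit{Part (i)}}:
A complete graph on $2t$ vertices contains a $t$-biclique, so the VC-dimension is less than $2t$.
The biclique bound gives $2h(k)+k\le2k^{2-1/t}+tk$, and hence
\[
\rho(k)\le4k^{-1/t}+2t/k.
\]
For $k=\lceil(48/\eps)^t\rceil$, each term is at most $\eps/12$.
Lemma \ref{lem_net} yields committees of size $O\big(t^2(48/\eps)^t\log(48/\eps)\big)$.
This is at most $(C/\eps)^t\log(1/\eps)$ for a suitable absolute constant $C$.

\medskip\noindent\underline{\textit{Part (ii)}}:
Put $b=\lfloor(1-\eps)K/(2-\eps)\rfloor$ and $a=K-b$, so that $(1-\eps)a\ge b$.
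We may assume $b\ge1$.
Take a domain in $\Cl$ with a sufficiently large biclique, and color each edge of the biclique by a direction in which it is an arc.
By the bipartite Ramsey theorem, there are disjoint sets $A$ and $B$ of sizes $a$ and $b$ with $p\to y$ for all $p\in A$ and $y\in B$.

Restrict the domain to $A\cup B$, and take one voter with each peak in $A$.
Let $S$ be $\eps$-robust.
If $B\subseteq S$, then $|S|\ge b$.
Otherwise, any $y\in B\setminus S$ attracts every voter whose peak is outside $S$, so $|S|\ge(1-\eps)a\ge b$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_efficient}}
\begin{proof}
\underline{\textit{Part (i)}}:
If $t$ alternatives each have arcs to both $x$ and $y$, they form a $t$-trap with $x$ and $y$.
Hence, in a domain of $\Cl$ with at most $k$ alternatives, the out-degrees $d_p$ satisfy
\[
\sum_p\binom{d_p}{2}\le(t-1)\binom k2 .
\]
Applying the Cauchy--Schwarz inequality to the numbers $\max\{d_p-1,0\}$ gives $h(k)\le\sqrt t\,k^{3/2}+k$.
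A shattered set of size $d$ satisfies $\binom d2\le h(d)$, so the VC-dimension is $O(t)$.
Since $\rho(k)=O(\sqrt{t/k})$, Lemma \ref{lem_net} gives
\begin{equation}\label{eq_trap}
s_\Cl(\eps/2)=O_t\big(\eps^{-2}\log(1/\eps)\big).
\end{equation}

Fix $\D\in\Cl$ and a profile $P$ with peak distribution $\mu$.
Let $E$ be the set of efficient alternatives, which contains every voter's peak.
By heredity, the restricted profile in $\D|E$ has an $(\eps/2)$-robust committee $S_1\subseteq E$ whose size is bounded by \eqref{eq_trap}.
Put $k=\lceil6t/\eps\rceil$.
By the net theorem applied to $\mu$, some set $S_2$ of $O(tk\log k)$ voters' peaks meets every $U\in\UU$ with $\mu(U)\ge1/k$.
The committee $S=S_1\cup S_2$ lies in $E$ and has the required size.
We show that it is $\eps$-robust in $\D$.

If $y\in E$, each witness for $y$ restricts to a witness against $S_1$ in $\D|E$.
So $y$ attracts at most $\eps n/2$ voters.

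Now let $y\notin E$, and choose $x\in E$ that every voter prefers to $y$ at $P$.
For each voter $i$ attracted by $y$, fix a witness $Q_i$ and put $U_i=U(Q_i,y)$.
If $x\in U_i$, then $x$ also attracts $i$, so there are at most $\eps n/2$ such voters.
Let $I$ be the set of attracted voters with $x\notin U_i$.
Each $U_i$ misses $S_2$, and so $\mu(U_i)<1/k$.

Draw voters $i_1,\ldots,i_k$ independently and uniformly from all $n$ voters.
Call an index $j$ \textit{good} if $i_j\in I$ and $\tau(P_{i_l})\notin U_{i_j}$ for every $l\ne j$.
Each index is good with probability at least
\[
\frac{|I|}{n}\left(1-\frac1k\right)^{k-1}\ge\frac{|I|}{3n}.
\]
For good $j$, write $p_j=\tau(P_{i_j})$.
Since $p_j\in U_{i_j}$, these peaks are distinct from one another and from $x$.
They differ from $y$ because $y$ is not efficient.
Let $Y$ consist of these peaks, $x$ and $y$.
For good $j$ we have $U_{i_j}\cap Y=\{p_j,y\}$, so $p_j\to y$ in $\D|Y$.
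Moreover, the restriction of $P_{i_j}$ has peak $p_j$ and ranks $x$ above $y$.
As $\D|Y$ has no $t$-trap, fewer than $t$ indices are good.

Taking expectations gives $k|I|/(3n)\le t$, and hence $|I|\le\eps n/2$.
In total, $y$ attracts at most $\eps n$ voters.

\medskip\noindent\underline{\textit{Part (ii)}}:
Restrict a domain with a $(K-2)$-trap to the $K$ alternatives of the trap.
For each $j$, take one voter who has peak $p_j$ and ranks $x$ above $y$.
A committee of efficient alternatives omits $y$.
Since $y$ attracts every voter whose peak is omitted, an $\eps$-robust one contains at least $(1-\eps)(K-2)$ peaks.
\end{proof}

\subsection{Proof of Theorem \ref{thm_rate}}
We first remove the logarithm from Lemma \ref{lem_net} when the top-two graphs have linearly many edges.

\begin{lemma}\label{lem_linear}
If $\Cl$ is hereditary and $h(k)\le\Delta k$ for all $k$, where $\Delta\ge1$, then $s_\Cl(\eps)=O_\Delta(1/\eps)$.
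\end{lemma}

\begin{proof}
Put $\theta=36\Delta$.
Then $6\rho(k)\le\theta/k$ for $k\ge3$, and the VC-dimension is at most $2\Delta+1$.

\medskip\noindent\underline{\textit{One round}}:
We claim that, for every nonempty group $M$ of voters and every $k\ge3$, there are a committee $T$ of size $O_\Delta(k)$ and a subgroup $M'$ with $|M'|\ge|M|/2$ such that each alternative attracts at most $\theta|M|/k$ members of $M'$ from $T$.

Let $\mu$ be the peak distribution of $M$, and take $\nu$ from Lemma \ref{lem_key}.
By symmetry,
\[
\sum_p\mu(p)\,\nu(B_\nu(p))=\sum_y\nu(y)\,\mu(B_\nu(y))\le\theta/k .
\]
Call $p$ \textit{typical} if $\nu(B_\nu(p))\le4\theta/k$.
By Markov's inequality, the typical alternatives have $\mu$-weight at least $3/4$.
Put
\[
\UU_p=\{U\in\UU\mid p\in U,\ 1/(2k)\le\nu(U)<1/k\}.
\]
Every member of $\UU_p$ is contained in $B_\nu(p)$.
Let $T$ consist of all alternatives of $\nu$-weight at least $1/(2k)$, together with $Lk$ independent draws from $\nu$.
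The integer $L$ is chosen below, and $|T|\le(L+2)k$.
Call $p$ \textit{covered} if $T$ meets every member of $\UU_p$.

Suppose that $p$ is typical and $\UU_p\neq\emptyset$.
Conditional on $B_\nu(p)$, each member of $\UU_p$ has weight at least $1/(8\theta)$.
By the net theorem, there is a number $m$ depending only on $\Delta$ such that $m$ or more draws from this conditional distribution cover $p$ with probability at least $9/10$.
Since $\nu(B_\nu(p))\ge1/(2k)$, the number of our draws that fall in $B_\nu(p)$ is binomial with mean at least $L/2$.
By Chebyshev's inequality, we can choose $L$ depending only on $\Delta$ so that this number is at least $m$ with probability at least $9/10$.
Thus $p$ is covered with probability at least $4/5$.
If $\UU_p=\emptyset$, then $p$ is always covered.

The covered alternatives therefore have expected $\mu$-weight at least $3/5$.
Fix $T$ for which this weight is at least $1/2$, and let $M'$ consist of the members of $M$ with covered peaks.

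Suppose that $y$ attracts a member of $M'$ with peak $p$ and witness $Q$.
The set $U=U(Q,y)$ misses $T$, so each of its elements has weight less than $1/(2k)$.
If $\nu(U)\ge1/k$, then the shortest initial segment of $Q$ of weight at least $1/(2k)$ lies in $U$ and belongs to $\UU_p$.
This is impossible because $p$ is covered.
Hence $\nu(U)<1/k$ and $p\in B_\nu(y)$.
The claim follows from $\mu(B_\nu(y))\le\theta/k$.

\medskip\noindent\underline{\textit{Iteration}}:
Let $M_0$ contain all voters.
For $j=0,1,\ldots$, as long as $2^{-j}>\eps/2$ and $M_j\ne\emptyset$, apply the claim to $M_j$ with
\[
k_j=\lceil8\theta\,2^{-j/2}/\eps\rceil ,
\]
obtaining $T_j$ and $M_j'$.
The number inside the ceiling exceeds $4\theta$, so $k_j\ge3$.
Put $M_{j+1}=M_j\setminus M_j'$.
Then $|M_j|\le2^{-j}n$, and at most $\eps n/2$ voters remain when the process stops.
The number of voters that any alternative attracts from $S=\bigcup_jT_j$ is at most
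\[
\frac{\eps n}{2}+\sum_j\frac{\theta\,2^{-j}n}{k_j}
\le\frac{\eps n}{2}+\frac{\eps n}{8}\sum_{j\ge0}2^{-j/2}<\eps n .
\]
Finally, $|S|=O_\Delta\big(\sum_jk_j\big)=O_\Delta(1/\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_rate}]
Restrict a domain to $k\ge2$ of its peaks.
Each remains a peak and so has an outgoing arc.
Hence $h(k)\ge k/2$ and $\alpha\ge1$.
The biclique bound gives $\alpha<2$.

\medskip\noindent\underline{\textit{Upper bound}}:
Let $\alpha<\beta<2$.
Then $\rho(k)=O(k^{\beta-2})$, and the VC-dimension is less than $2t$.
Lemma \ref{lem_net} gives $s_\Cl(\eps)=O(\eps^{-1/(2-\beta)}\log(1/\eps))$.
Now let $\beta$ decrease to $\alpha$.

\medskip\noindent\underline{\textit{Lower bound for $\alpha=1$}}:
Take $n=\lceil1/\eps\rceil-1$ voters with distinct peaks.
An omitted peak attracts its own voter, while $\eps n<1$.
Hence $s_\Cl(\eps)\ge\lceil1/\eps\rceil-1$.
With Lemma \ref{lem_linear}, this also proves the last assertion of the theorem.

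\medskip\noindent\underline{\textit{Lower bound for $\alpha>1$}}:
Let $1<\beta<\alpha$, and fix $0<\gamma<1/2$ with $4\gamma^{\beta-1}\le1/2$.
The sequence $h(k)/k^\beta$ is unbounded.
So infinitely many $k$ satisfy
\[
h(k)\ge k^\beta\quad\text{and}\quad h(j)\le(j/k)^\beta h(k)\ \text{ for all } j\le k .
\]
For such $k$, choose a domain attaining $h(k)$.
It has exactly $k$ alternatives, because $h(j)<h(k)$ for $j<k$.
Take one voter with each possible peak, so that $n\le k$.

Let $S$ be a committee of size $\sigma\le\gamma k$.
Partition $X\setminus S$ into at most $k/\sigma$ parts of size at most $\sigma$.
Every edge that meets $S$ survives in the restriction to the union of $S$ and one part.
The number of such edges is therefore at most
\[
\frac k\sigma\,h(2\sigma)\le4\left(\frac{\sigma}{k}\right)^{\beta-1}h(k)\le\frac{h(k)}2 .
\]
At least $h(k)/2$ arcs thus avoid $S$, and some $y\notin S$ receives at least $h(k)/(2k)$ of them.
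This $y$ attracts at least $k^{\beta-1}/2\ge k^{\beta-2}n/2$ voters.
Hence $s_\Cl(k^{\beta-2}/3)>\gamma k$ for infinitely many $k$.
The upper limit in the theorem is consequently at least $1/(2-\beta)$.
Now let $\beta$ increase to $\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_spatial}}
\begin{proof}
We use the following observation for both Euclidean and $\delta$-Euclidean domains.
If an admissible loss function is minimized on $X$ exactly at two alternatives $p$ and $y$, then $p\to y$ and $y\to p$.
Indeed, with $W$ fixed, the difference between the losses of two alternatives is a nonconstant affine function of $z$.
A small generic change of $z$ therefore breaks all ties and can favor either $p$ or $y$.

\medskip\noindent\underline{\textit{Part (i)}}:
We recall the standard proof that the Delaunay graph is planar.
For each edge of $G(\D)$, some disk has its two ends strictly inside and all other alternatives strictly outside.
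Draw the edges as segments.
By convexity, no segment contains a third alternative.
Consider two edges with four distinct ends, whose disks have centers $z,z'$ and radii $r,r'$.
The function
\[
x\mapsto\big(\|x-z\|^2-r^2\big)-\big(\|x-z'\|^2-r'^2\big)
\]
is affine, negative at the ends of the first edge, and positive at the ends of the second.
The segments are therefore disjoint.
Hence $G(\D)$ is planar and $h(k)\le3k$.
Every alternative is a possible peak, so Theorem \ref{thm_rate} applies.

\medskip\noindent\underline{\textit{Part (ii)}}:
Let $X$ consist of $p_j=(j,0)$ for $1\le j\le K-2$, together with $u=(0,K)$ and $v=(0,-K)$.
The closed disk tangent to the horizontal axis at $p_j$, with $u$ on its boundary, contains no other alternative.
Hence $p_j\to u$, and likewise $p_j\to v$.
So $X$ is a $(K-2)$-trap, and the proof of Theorem \ref{thm_efficient}(ii) gives the bound on $\seff$.

Take one voter with each peak $p_j$, and let $S$ be peak-robust.
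If all voters rank $u$ second, then $u$ is preferred to any given other alternative by at least $K-3>(K-2)/2$ voters.
Since $S$ is nonempty, $u\in S$.
Likewise $v\in S$.
If all voters are located close to their peaks, they unanimously prefer each $p_j$ to $u$.
Hence $S=X$.

\medskip\noindent\underline{\textit{Part (iii)}}:
Let $x(w)=(w,w^2,w^3)$ and $X=\{x(1),\ldots,x(K)\}$.
We have
\[
\|x(w)-z\|^2=w^6+w^4-2z_3w^3+(1-2z_2)w^2-2z_1w+\|z\|^2 .
\]
Thus every polynomial that differs from $w^6+w^4$ by a polynomial of degree at most three is a squared distance, up to an additive constant.
For distinct $a,b\in\{1,\ldots,K\}$, consider
\begin{equation}\label{eq_poly}
(w-a)^2(w-b)^2\big(w^2+2(a+b)w+1+3(a+b)^2-2ab\big).
\end{equation}
Its coefficients of $w^6$, $w^5$ and $w^4$ are $1$, $0$ and $1$.
It vanishes at $a$ and $b$ and is positive at every other $w>0$.
Hence every ordered pair is an arc, and Lemma \ref{lem_benchmark} applies.

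\medskip\noindent\underline{\textit{Part (iv)}}:
After translating and scaling, the circle is the unit circle.
For distinct $a,b\in X$, put
\[
f(x)=\|x\|^2+\delta(1-a\cdot x)(1-b\cdot x).
\]
The quadratic part has matrix $W=I+\delta(ab^\top+ba^\top)/2$, whose eigenvalues lie in $[1-\delta,1+\delta]$.
Completing the square shows that $f$ is an admissible loss, up to an additive constant.
On the circle, $f$ is minimized exactly at $a$ and $b$.
Again every ordered pair is an arc.
\end{proof}

\subsection{Proof of Proposition \ref{prop_network}}
\begin{proof}
The class is hereditary.
Fix a network domain $\D$ on $H\in\mathcal{H}$, with distance function $\ell$.
Suppose that a vertex $z$ prefers $y$ to $x$, and that $z'$ lies on a shortest path from $z$ to $y$.
Then
\[
\ell(z',x)\ge\ell(z,x)-\ell(z,z')\ge\ell(z,y)-\ell(z,z')=\ell(z',y).
\]
A tie at $z'$ implies a tie at $z$, so $z'$ also prefers $y$ to $x$.

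Let $V_y$ be the set of vertices with peak $y$.
It contains $y$ and, by the preceding observation, is connected.
If $z$ ranks $p$ first and $y$ second, the same observation shows that a shortest path from $z$ to $y$ stays in $V_p\cup V_y$.
These two sets are then joined by an edge of $H$.
Hence $G(\D)$ is a minor of $H$.
Graphs that exclude a fixed complete minor have bounded average degree \citep{Mader}, so Lemma \ref{lem_linear} gives the first assertion.

For the second, consider the graph with vertices $1,\ldots,K$ and one further vertex $z_{py}$ for each ordered pair of distinct $p,y\in\{1,\ldots,K\}$.
Join $z_{py}$ to $p$ by an edge of length $2$ and to $y$ by an edge of length $3$.
This graph is a minor of some $H\in\mathcal{H}$.
In $H$, give the edges inside the branch sets total length less than $1/10$.
Give one representative of each edge of the minor its prescribed length, and give all other edges length $100$.
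Place one alternative in each of the branch sets of $1,\ldots,K$.
A vertex in the branch set of $z_{py}$ ranks alternative $p$ first and alternative $y$ second.
Lemma \ref{lem_benchmark} completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop_ballots}}
\begin{proof}
Draw $\lceil(K/r)\ln(1/\eps)\rceil$ alternatives independently and uniformly.
The sample misses a given ballot with probability at most $\eps$.
Some sample therefore misses at most $\eps n$ ballots, and only these voters can be attracted.

For the lower bound, start with the configuration of Theorem \ref{thm_spatial}(iii) on $K/r$ points.
Comparing coefficients of $w^3$ shows that the location corresponding to \eqref{eq_poly} has third coordinate
\[
z_3=(a+b)(1+2a^2+ab+2b^2)>\max\{a^3,b^3\}.
\]
Perturb it to a location $z^{ab}$ that ranks $x(a)$ first and $x(b)$ second and is still higher than both.
Now replace each $x(a)$ by a cluster of $r$ points on a vertical segment through it.
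Choose these points generically and sufficiently close together.
A voter at $z^{ab}$ then ranks cluster $a$ first, from top to bottom, and cluster $b$ next.
Her ballot does not depend on $b$.

Take one voter with each of these $K/r$ ballots.
If a committee misses cluster $b$, any member of that cluster attracts every voter whose own cluster is missed.
An $\eps$-robust committee must therefore meet at least $(1-\eps)K/r$ clusters.
\end{proof}

\section{Sharpness of Theorem \ref{thm_dichotomy}}\label{app_sharp}
Fix a reference order on $X$ and a loopless directed graph $\Gamma$ on $X$ with at least one arc.
For each arc $(p,y)$, let $\D_\Gamma$ contain the order that ranks $p$ first, $y$ second, and the rest in the reference order.
Every edge of $G(\D_\Gamma|Y)$ either comes from $\Gamma$ or contains the first element of $Y$ in the reference order.

\begin{description}
\item[] \underline{\textit{Exponential dependence on $t$}}:
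Let $K=\lfloor(4/3)^{t/2}\rfloor$, and join each pair of $K$ vertices independently with probability $3/4$.
The expected number of $t$-bicliques is at most $\binom Kt^2(3/4)^{t^2}\le1/(t!)^2$.
By the Chernoff bound, all degrees are at least $0.7K$ with probability tending to one.
So for large $t$ there is a graph with these degrees and no $t$-biclique.
Let $\Gamma$ contain its edges in both directions.
The restrictions of $\D_\Gamma$ form a $(t+1)$-biclique-free hereditary class.
With one voter at each peak, any $y\notin S$ attracts at least $0.7K-|S|$ voters.
Hence $s(\D_\Gamma,1/2)\ge K/5=2^{\Omega(t)}$.

\item[] \underline{\textit{The coefficient of $K$}}:
Let $\Cl$ consist of all restrictions of the domains $\D_\Gamma$ in which $X$ is partitioned into $A$ and $B$, and the arcs of $\Gamma$ are all pairs in $A\times B$.
This class has arbitrarily large bicliques.
Consider a restriction to $Y$ with $|Y|\le K$, where $K\ge\eps^{-2}$, and put $A'=A\cap Y$ and $B'=B\cap Y$.
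Let $S_0$ contain the first element of $Y$ and every peak held by at least $n/\sqrt K$ voters.
An alternative $y$ can attract from $S_0$ only voters with peak $y$ and, if $y\in B'$, voters with peaks in $A'$.
We therefore obtain an $\eps$-robust committee by adding either all of $B'$, or the $\lceil(1-\eps+K^{-1/2})|A'|\rceil$ members of $A'$ that are most often peaks.
The smaller of these has size at most
\[
\min\{|B'|,(1-\eps)|A'|\}+O(\sqrt K)\le\frac{1-\eps}{2-\eps}\,K+O(\sqrt K).
\]

\item[] \underline{\textit{Heredity}}:
Let $2\le f(K)\le K$.
Allow all orders of $f(K)$ designated alternatives, followed by the others in a fixed order.
The proof of Lemma \ref{lem_benchmark} gives $s(\D,\eps)=\lceil(1-\eps)f(K)\rceil$.
Without heredity, every intermediate growth rate therefore occurs.
\end{description}

\begin{thebibliography}{99}

\bibitem[Aswal et al.(2003)]{ACS}
Aswal, N., S. Chatterji, and A. Sen (2003). Dictatorial domains. \textit{Economic Theory} 22, 45--62.

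\bibitem[de Azevedo and Hennebelle(2026)]{AH}
de Azevedo, G. and U. Hennebelle (2026). Condorcet-winning sets and peer selection in planar metric elections. arXiv:2608.27653.

\bibitem[Blumer et al.(1989)]{BEHW}
Blumer, A., A. Ehrenfeucht, D. Haussler, and M. K. Warmuth (1989). Learnability and the Vapnik--Chervonenkis dimension. \textit{Journal of the ACM} 36, 929--965.

\bibitem[Charikar et al.(2025)]{CLRVW}
Charikar, M., A. Lassota, P. Ramakrishnan, A. Vetta, and K. Wang (2025). Six candidates suffice to win a voter majority. \textit{Proceedings of STOC}, 1590--1601.

\bibitem[Clarkson and Shor(1989)]{CS}
Clarkson, K. L. and P. W. Shor (1989). Applications of random sampling in computational geometry, II. \textit{Discrete \& Computational Geometry} 4, 387--421.

\bibitem[Dewdney and Vranch(1977)]{DV}
Dewdney, A. K. and J. K. Vranch (1977). A convex partition of $R^3$ with applications to Crum's problem and Knuth's post-office problem. \textit{Utilitas Mathematica} 12, 193--199.

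\bibitem[Elkind et al.(2015)]{ELS}
Elkind, E., J. Lang, and A. Saffidine (2015). Condorcet winning sets. \textit{Social Choice and Welfare} 44, 493--517.

\bibitem[Haussler and Welzl(1987)]{HW}
Haussler, D. and E. Welzl (1987). $\eps$-nets and simplex range queries. \textit{Discrete \& Computational Geometry} 2, 127--151.

\bibitem[Jiang et al.(2020)]{JMW}
Jiang, Z., K. Munagala, and K. Wang (2020). Approximately stable committee selection. \textit{Proceedings of STOC}, 463--472.

\bibitem[Keller and Smorodinsky(2025)]{KS}
Keller, C. and S. Smorodinsky (2025). New sufficient conditions for linear-sized epsilon-nets and $(p,2)$-theorems. arXiv:2507.07269.

\bibitem[Konczak and Lang(2005)]{KL}
Konczak, K. and J. Lang (2005). Voting procedures with incomplete preferences. \textit{IJCAI Workshop on Advances in Preference Handling}.

\bibitem[K\H{o}v\'ari et al.(1954)]{KST}
K\H{o}v\'ari, T., V. T. S\'os, and P. Tur\'an (1954). On a problem of K. Zarankiewicz. \textit{Colloquium Mathematicum} 3, 50--57.

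\bibitem[Lassota et al.(2024)]{LVS}
Lassota, A., A. Vetta, and B. von Stengel (2024). The Condorcet dimension of metric spaces. arXiv:2410.09201.

\bibitem[Mader(1967)]{Mader}
Mader, W. (1967). Homomorphieeigenschaften und mittlere Kantendichte von Graphen. \textit{Mathematische Annalen} 174, 265--268.

\bibitem[Matou\v{s}ek et al.(1990)]{MSW}
Matou\v{s}ek, J., R. Seidel, and E. Welzl (1990). How to net a lot with little: small $\eps$-nets for disks and halfspaces. \textit{Proceedings of SoCG}, 16--22.

\bibitem[Nakada and Yoshimura(2026)]{NY}
Nakada, S. and T. Yoshimura (2026). Peak-robust voting rules. arXiv:2606.25798.

\bibitem[Pyrga and Ray(2008)]{PR}
Pyrga, E. and S. Ray (2008). New existence proofs for $\eps$-nets. \textit{Proceedings of SoCG}, 199--207.

\bibitem[Song et al.(2025)]{SNL}
Song, H., T. Nguyen, and Y.-S. Lin (2025). A few good choices. arXiv:2506.22133.

\bibitem[Springham et al.(2026)]{SEKP}
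Springham, D., E. Elkind, B. de Keijzer, and M. Polukarov (2026). Multiwinner voting with spatial preferences under incomplete information. arXiv:2607.01036.

\end{thebibliography}

\end{document}
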